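\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\bbR}{\mathbb{R}}

\title{On the Boundary Property of Nash Equilibria with Cumulative Prospect Theoretic Preferences: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phade and Anantharam proved that, in a finite non-trivial game whose players have cumulative prospect theoretic (CPT) preferences with strictly increasing value and weighting functions, every Nash equilibrium is a boundary point of the set of correlated equilibria. The boundary is taken in the affine hull of the probability simplex. We give a short, self-contained proof of this theorem in full generality, including reference points that depend on the joint distribution of play. The proof writes the CPT value as a sum over payoff thresholds and selects a closest pair of thresholds at which two strategies differ in opposite directions. It needs no case analysis on the position of the reference point or on how the two strategies rank the states.
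\end{abstract}

\section{Introduction}

An equilibrium notion for a non-cooperative game rests on a model of how the players compare lotteries. The classical model is expected utility theory (EUT). Cumulative prospect theory (CPT), due to \citet{tversky1992}, is a descriptive alternative in which outcomes count as gains or losses relative to a reference point and cumulative probabilities are weighted nonlinearly. The equilibria of \citet{nash1951} and the correlated equilibria of \citet{aumann1974} were carried over to this model by \citet{keskin2016}.

Under EUT the correlated equilibria of a finite game form a convex polytope. \citet{nau2004} showed that, provided some player can affect her own payoff,
\begin{equation*}
\text{\parbox{.85\linewidth}{every Nash equilibrium is a boundary point of the set of correlated equilibria, in the affine hull of the simplex of joint distributions.}}\tag{P}
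\end{equation*}
The position of the Nash equilibria in this polytope is still being studied. For instance, \citet{rudov2026} show that a regular Nash equilibrium is an extreme point exactly when at most two players randomize.

Under CPT the set of correlated equilibria can be non-convex \citep{keskin2016} and even disconnected \citep{phade2019}. The main theorem of \citet[Proposition~2.6]{phade2019} is that (P) holds nonetheless, and theirs is the only proof we know of.\footnote{Statement numbers and descriptions of that proof refer to the arXiv version.} Its plan is to find a small transfer of probability that makes one strategy less attractive relative to another, whatever the reference point may be. To find the transfer, it first asks whether the two strategies rank the opponents' joint strategies in the same order. If they do not, it appeals to stochastic dominance. If they do, it follows the changes in the decision weights through two cases, each with five subcases for the position of the reference point.

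The aim of this paper is to prove the same theorem without this case analysis. We keep the plan, but compare the two strategies one payoff threshold at a time. Each threshold contributes to the CPT value a strictly increasing function of the probability of reaching it. Gains, losses and the reference point affect only the shape of these functions, which the proof never uses. One extremal choice then produces the transfer, and checking that it works is a matter of set inclusions (section~\ref{sec: main}). The argument applies unchanged to all preferences with such a threshold form, whereas stochastic dominance and monotonicity alone do not imply (P) (section~\ref{sec: other}).

\section{Preliminaries and main result}\label{sec: main}

A finite game $\Gamma = (N,(S_i)_{i \in N},(h_i)_{i \in N})$ consists of a finite set $N$ of players and, for each $i \in N$, a finite strategy set $S_i$ with $|S_i| \geq 2$ and a payoff function $h_i : S \to \bbR$, where $S = \prod_{i \in N} S_i$. As usual, $S_{-i}$ is the product of the strategy sets of the players other than $i$.

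\begin{definition}
We call $\Gamma$ \emph{non-trivial} if there are $i \in N$ and $s_i,d_i \in S_i$ for which the functions $h_i(s_i,\cdot)$ and $h_i(d_i,\cdot)$ on $S_{-i}$ are different.
\end{definition}

Write $\Delta(T)$ for the set of probability distributions on a finite set $T$. The affine hull of $\Delta(S)$ is
\[
	H = \Big\{\mu \in \bbR^S : \sum_{s \in S} \mu(s) = 1\Big\}.
\]
For $\mu \in \Delta(S)$, we denote the marginals on $S_i$ and $S_{-i}$ by $\mu_i$ and $\mu_{-i}$. If $\mu_i(s_i) > 0$, then $\mu_{-i}^{s_i} = \mu(s_i,\cdot)/\mu_i(s_i)$ is the conditional distribution on $S_{-i}$ given $s_i$.

We next recall the CPT model \citep[see][]{wakker2010}. For each \emph{reference point} $r \in \bbR$, a person has a strictly increasing \emph{value function} $v^r : \bbR \to \bbR$ with $v^r(r) = 0$. She also has strictly increasing \emph{weighting functions} $w^+, w^- : [0,1] \to [0,1]$ with $w^\pm(0) = 0$ and $w^\pm(1) = 1$. A \emph{lottery} $(p,z)$ on a finite set $T$ of states is given by $p \in \Delta(T)$ and an \emph{outcome profile} $z \in \bbR^T$. We abbreviate $p(\{j \in T : z_j \geq c\})$ to $p(z \geq c)$, and likewise for the other inequalities. The \emph{CPT value} of the lottery is
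\begin{equation}\label{eq: value}
\begin{split}
	V^r(p,z) = {}& \sum_{c \geq r} v^r(c)\big[w^+(p(z \geq c)) - w^+(p(z > c))\big]\\
	&+ \sum_{c < r} v^r(c)\big[w^-(p(z \leq c)) - w^-(p(z < c))\big].
\end{split}
\end{equation}
Only the finitely many values $c$ taken by $z$ contribute. This is the usual formula in terms of decision weights, with the weights of equal outcomes added together (they telescope).

In the game, player $i$ has her own functions $v_i^r$ and $w_i^\pm$, which define $V_i^r$. Her reference point is given by a function $r_i : \Delta(S) \to \bbR$ of the joint distribution. \citet{phade2019} also take all these functions to be continuous; we will not need this.

\begin{definition}[\citealp{keskin2016}]\label{def: corr}
The set $C_{CPT}$ of \emph{CPT correlated equilibria} consists of those $\mu \in \Delta(S)$ for which
\begin{equation}\label{eq: corr}
	V_i^{r_i(\mu)}\big(\mu_{-i}^{s_i}, h_i(s_i,\cdot)\big) \geq V_i^{r_i(\mu)}\big(\mu_{-i}^{s_i}, h_i(d_i,\cdot)\big)
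\end{equation}
whenever $i \in N$, $s_i,d_i \in S_i$ and $\mu_i(s_i) > 0$.
\end{definition}

\begin{definition}[\citealp{keskin2016}]\label{def: nash}
A \emph{CPT Nash equilibrium} is a product distribution $\mu = \prod_{i \in N} \mu_i$ such that, for each $i$, the marginal $\mu_i$ maximizes
\[
	\sum_{s_i \in S_i} \mu_i'(s_i)\, V_i^{r_i(\mu)}\big(\mu_{-i}, h_i(s_i,\cdot)\big)
\]
over $\mu_i' \in \Delta(S_i)$.
\end{definition}

A maximizer of this linear function uses only strategies of maximal CPT value, and a product distribution has $\mu_{-i}^{s_i} = \mu_{-i}$. Hence every CPT Nash equilibrium belongs to $C_{CPT}$. The result to be proved is the following.

\begin{proposition}[\citealp{phade2019}]\label{prop: main}
If $\Gamma$ is finite and non-trivial, then every CPT Nash equilibrium of $\Gamma$ is a boundary point of $C_{CPT}$ in $H$.
\end{proposition}

The only property of CPT that we use is the standard cumulative form of its value, written on a fixed list of thresholds. We include the derivation.

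\begin{lemma}\label{lem: threshold}
Fix $r \in \bbR$ and real numbers $c_0 < \dots < c_m$. There are strictly increasing functions $f_1^r,\dots,f_m^r : [0,1] \to \bbR$ such that every lottery $(p,z)$ with outcomes in $\{c_0,\dots,c_m\}$ satisfies
\begin{equation}\label{eq: threshold}
	V^r(p,z) = v^r(c_0) + \sum_{k=1}^m f_k^r\big(p(z \geq c_k)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $g_k = \max\{v^r(c_k),0\}$, $\ell_k = \min\{v^r(c_k),0\}$ and $\bar w(u) = 1 - w^-(1-u)$. Let $P_k = p(z \geq c_k)$, so that $P_0 = 1$, and let $P_{m+1} = 0$. Then \eqref{eq: value} reads
\[
	V^r(p,z) = \sum_{k=0}^m \Big( g_k\big[w^+(P_k) - w^+(P_{k+1})\big] + \ell_k\big[\bar w(P_k) - \bar w(P_{k+1})\big] \Big).
\]
Summation by parts gives \eqref{eq: threshold} with $f_k^r = (g_k - g_{k-1})\,w^+ + (\ell_k - \ell_{k-1})\,\bar w$. The two coefficients are non-negative and add up to $v^r(c_k) - v^r(c_{k-1}) > 0$. Since $w^+$ and $\bar w$ are strictly increasing, so is $f_k^r$.
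\end{proof}

\begin{proof}[Proof of proposition~\ref{prop: main}]
Let $\hat\mu$ be a CPT Nash equilibrium. As $\hat\mu \in C_{CPT}$, we must show that $\hat\mu$ is a limit of points of $H \setminus C_{CPT}$. If it has a zero coordinate, it is a limit of points of $H \setminus \Delta(S)$. So assume that all its coordinates are positive.

Choose $i$ and $s_i,d_i \in S_i$ such that $x = h_i(s_i,\cdot)$ and $y = h_i(d_i,\cdot)$ are different, and let $p = \hat\mu_{-i}$. List the payoffs of player $i$ as $c_0 < \dots < c_m$. The sets
\[
	X_k = \{j \in S_{-i} : x_j \geq c_k\}, \qquad Y_k = \{j \in S_{-i} : y_j \geq c_k\} \qquad (1 \leq k \leq m)
\]
shrink as $k$ grows, and $X_k \neq Y_k$ for some $k$. By lemma~\ref{lem: threshold}, for all $r \in \bbR$ and $q \in \Delta(S_{-i})$,
\begin{equation}\label{eq: regret}
	R^r(q) := V_i^r(q,x) - V_i^r(q,y) = \sum_{k=1}^m \Big[f_k^r\big(q(X_k)\big) - f_k^r\big(q(Y_k)\big)\Big].
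\end{equation}

Both $s_i$ and $d_i$ are used in equilibrium, so $R^{r_i(\hat\mu)}(p) = 0$. Since $p$ has full support, this number would be negative if $X_k \subseteq Y_k$ for all $k$, and positive if $Y_k \subseteq X_k$ for all $k$. Hence there are indices $\alpha,\beta$ and states
\[
	a \in X_\alpha \setminus Y_\alpha, \qquad b \in Y_\beta \setminus X_\beta.
\]
\emph{Choose them so that $|\alpha - \beta|$ is as small as possible.} Interchanging $s_i$ and $d_i$ if necessary, assume $\beta \leq \alpha$. For $0 < \epsilon < p(a)$, let $q$ be obtained from $p$ by moving mass $\epsilon$ from $a$ to $b$.

For $\beta < k < \alpha$, minimality gives $X_k = Y_k$, so the $k$th term of \eqref{eq: regret} is zero at both $p$ and $q$. For the remaining $k$, the nesting of the sets gives
\[
	a \in X_k \text{ and } b \in Y_k \quad \text{if } k \leq \beta, \qquad\quad
	b \notin X_k \text{ and } a \notin Y_k \quad \text{if } k \geq \alpha.
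\]
Either way $q(X_k) \leq p(X_k)$ and $q(Y_k) \geq p(Y_k)$, so the move does not increase the $k$th term. It strictly decreases the term $k = \alpha$, because $X_\alpha$ contains $a$ but not $b$. Therefore
\begin{equation}\label{eq: decrease}
	R^r(q) < R^r(p) \quad \text{for every } r \in \bbR.
\end{equation}

Form $\bar\mu \in \Delta(S)$ from $\hat\mu$ by replacing the row $\hat\mu(s_i,\cdot) = \hat\mu_i(s_i)\,p$ with $\hat\mu_i(s_i)\,q$. Then $\bar\mu_{-i}^{s_i} = q$ and $\bar\mu_{-i}^{d_i} = p$. If $\bar\mu$ were in $C_{CPT}$, the inequalities \eqref{eq: corr} for the deviations from $s_i$ to $d_i$ and from $d_i$ to $s_i$ would give $R^r(q) \geq 0 \geq R^r(p)$ at $r = r_i(\bar\mu)$, contradicting \eqref{eq: decrease}. So $\bar\mu \notin C_{CPT}$, and $\bar\mu \to \hat\mu$ as $\epsilon \to 0$.
\end{proof}

\begin{remark}
The perturbation $\bar\mu$, and the idea of proving \eqref{eq: decrease} for all $r$ by a transfer between two states, are due to \citet[Lemma~2.7 and the proof of Proposition~2.6]{phade2019}. When $x$ and $y$ rank the states in the same order, they take two states at which $x - y$ has opposite signs and between which it vanishes. Our choice of $\alpha$ and $\beta$ is the analogue for thresholds, and this change is the source of the simplification. Thresholds are ordered even when the states have no common ranking, and the terms of \eqref{eq: regret} have the same form wherever the reference point lies.
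\end{remark}

\section{Other preferences}\label{sec: other}

Definitions~\ref{def: corr} and~\ref{def: nash} make sense when $V_i^{r_i(\mu)}$ is replaced by any real-valued function $V_i^\mu$ of lotteries. In this section the two equilibrium notions are understood in this way.

The proof of proposition~\ref{prop: main} used CPT only through lemma~\ref{lem: threshold}, and the states $a$ and $b$ were chosen from the payoffs alone. Reading $\mu$ for the parameter $r$, the same proof therefore gives (P) for every finite non-trivial game in which each player $i$, with payoffs $c_0 < \dots < c_m$, has
\[
	V_i^\mu(p,z) = f_{i,0}^\mu + \sum_{k=1}^m f_{i,k}^\mu\big(p(z \geq c_k)\big),
\]
where $f_{i,0}^\mu$ is a constant and $f_{i,1}^\mu,\dots,f_{i,m}^\mu$ are strictly increasing. The dependence on $\mu$ is arbitrary, so that, for example, CPT weighting functions may vary with $\mu$ as well. Generalizations of rank-dependent utility of this kind go back to \citet{green1988} and \citet{segal1989}.

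One might hope for a proof that uses only continuity and two qualitative properties of CPT. These are \emph{strict stochastic dominance} (moving positive probability to a higher outcome strictly raises the value) and \emph{strict monotonicity} (so does raising an outcome of positive probability). The next example shows that they are not enough.

\begin{example}\label{ex: dominance}
Consider the non-trivial $2 \times 2$ game in table~\ref{tab: game}. Let $u(c) = \min\{3c - 3,\, c + 1\}$, and let both players, at every $\mu$, use the value
\[
	V(p,z) = \max\Big\{\sum_j p(j)\, z_j,\ \sum_j p(j)\, u(z_j)\Big\}.
\]
This is the maximum of two expected utilities with continuous, strictly increasing utility functions. It is therefore continuous and has both of the properties above.

\begin{table}[ht]
\centering
\begin{tabular}{c | c | c |}
	\multicolumn{1}{c}{} & \multicolumn{1}{c}{LEFT} & \multicolumn{1}{c}{RIGHT}\\
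	\cline{2-3}
	TOP & $3,0$ & $0,0$\\
	\cline{2-3}
	BOTTOM & $2,0$ & $1,0$\\
	\cline{2-3}
\end{tabular}
\caption{The game of example~\ref{ex: dominance}, with the row player's payoff listed first.}\label{tab: game}
\end{table}

The column player is always indifferent. If the row player assigns probability $\theta$ to LEFT, she values TOP at $\max\{3\theta,\, 7\theta - 3\}$ and BOTTOM at $\max\{1 + \theta,\, 3\theta\}$. Both equal $3\theta$ for $1/2 \leq \theta \leq 3/4$. Thus a distribution with positive coordinates is a correlated equilibrium whenever the conditional probability of LEFT lies in $(1/2,3/4)$ in both rows. These distributions form an open subset of $H$. It contains the product of $(1/2,1/2)$ and $(2/3,1/3)$, which is a Nash equilibrium. So (P) fails.
\end{example}

\section{Conclusions and future work}

For finite non-trivial games, property (P) follows from a single feature of CPT: the value of a lottery is a sum of strictly increasing functions of the probabilities of reaching the payoff thresholds. It would be of interest to determine exactly which preferences have property (P) in all such games. \citet{phade2018} also raise the question of whether (P) holds for the larger set of mediated CPT correlated equilibria, which arises in the study of learning. The argument given here does not address that question.

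\end{document}
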